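# On the Computational Price of Unsupervised Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Ge, Tang, Fan and Jin proved that, for an "informative" class $\Phi$ of latent variable models, maximum likelihood pretraining followed by empirical risk minimization (ERM) reaches excess risk $\varepsilon$ with $O(\mathcal C_\Phi/\varepsilon^2)$ unlabeled samples, where $\mathcal C_\Phi$ is the complexity of $\Phi$. Their ERM step may be intractable even when the downstream class $\Psi$ is easy to learn. We ask how much unlabeled data an *efficient* downstream learner needs, and find that the exponent doubles. Given an exact ERM oracle for $\Psi$, the answer for binary classification is $\Theta(\mathcal C_\Phi/\varepsilon^4)$. The lower bound is unconditional, and it allows exponentially many oracle calls and any number of labels. Under the noisy XOR conjecture, the same answer holds for all polynomial-time learners on an explicit class of tasks, when the number of labels is nearly linear in the complexity of $\Psi$. Under the same conjecture, no fixed polynomial label budget restores the exponent $2$, even when $\Psi$ consists of all labelings of $K$ latent states.

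## 1 Introduction

A pretrained model is expensive to fit, and the expense is justified by the hope that later tasks will need few labels and little computation. Ge, Tang, Fan and Jin (2023) explain the saving in labels. In their framework, a latent variable $z$ links the input $x$ to the label $y$. One fits a model $\phi\in\Phi$ of $(x,z)$ by maximum likelihood (MLE) on $m$ unlabeled samples, and then selects a head $\psi\in\Psi$ by ERM on $n$ labeled samples. Under their informative condition, the excess risk is $\tilde O(\sqrt{\mathcal C_\Phi/m}+\sqrt{\mathcal C_\Psi/n})$.

This ERM step runs over the Bayes classifiers that the heads induce on $x$ through the fitted posterior. An algorithm for optimizing over $\Psi$ does not implement it. The obvious substitute is to fit the head by likelihood, but Ge et al. show that this can fail, since the pretrained model is accurate only in total variation. Their two procedures suggest a question:

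**How much unlabeled data does pretraining need if the downstream step has to be efficient?**

The table gives our answer for the $0$–$1$ loss, with the informativeness constant suppressed. A *pair head* says whether two latent states lie in the same one of two hidden communities. A *free head* is an arbitrary labeling of the latent states. In both cases $K$ is the number of states.

| Downstream learner | Labels | Unlabeled samples |
|---|---|---|
| Unrestricted (Ge et al.) | $n\gtrsim \mathcal C_\Psi/\varepsilon^2$ | $O(\mathcal C_\Phi/\varepsilon^2)$ |
| Efficient, with an ERM oracle for $\Psi$ | any $n\gtrsim \mathcal C_\Psi/\varepsilon^4$ | $\Theta(\mathcal C_\Phi/\varepsilon^4)$ |
| Polynomial time, pair heads | $K/\varepsilon^4\lesssim n\le K^{1+\varepsilon}$ | $\Theta(\mathcal C_\Phi/\varepsilon^4)$ |
| Polynomial time, free heads | $K/\varepsilon^4\lesssim n\le K^{j}$ | between $\mathcal C_\Phi/\varepsilon^{2+c/j^2}$ and $O(\mathcal C_\Phi/\varepsilon^4)$ |

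The lower bounds in the last two rows assume the noisy XOR conjecture. They allow unlimited computation during pretraining, and they cover fine-tuning and improper predictors.

The source of the gap is a cancellation. Suppose that the labels carry a signal of size $\sqrt\delta$. The correlation between the labels and the correct regression function is then of order $\delta$, so a pretraining error of mass $\delta$ can cancel it. Using a bent function, we arrange for every first-order correlation to cancel exactly, and for the remaining signal to consist of parities too long to learn efficiently.

### 1.1 Related work

**Theory of pretraining.** The guarantees of Ge et al. (2023), and the asymptotic analysis of two-stage estimation by Tinati and Tu (2026), are statistical. The closest computational result that we know is due to Dughmi and Pour (2026). In instance-optimal PAC learning, they show that unlabeled data removes a quadratic overhead in labels, but not for learners restricted to polynomially many ERM calls. Our overhead is in the unlabeled data, and it is caused by the error of the pretrained model. Hiding one hypothesis behind an optimization oracle is an idea used in their work and by Hazan and Koren (2016).

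**Learning under misspecification.** The square root in surrogate risk bounds is classical (Bartlett, Jordan and McAuliffe, 2006), and Hopkins and Li (2019) study a related computational barrier in robust mean estimation. Chen, Koehler, Moitra and Yau (2020) classify efficiently under misspecified generalized linear models, with error linear in a pointwise misspecification budget. Pretraining controls the misspecification only on average. Rohatgi et al. (2025) give computational barriers for misspecified autoregressive models, where the error grows with the horizon.

**Trading data for time.** Daniely, Linial and Shalev-Shwartz (2013) use random constraint satisfaction to show that extra labels can reduce running time, and Daniely (2016) derives hardness of agnostic halfspace learning from random XOR. We follow this approach. The new difficulty is that the regression function must be very close in $L^1$ to a class that *can* be learned efficiently.

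## 2 Problem Setup

**Notation.** The sets $\mathcal X,\mathcal S,\mathcal Z,\Phi,\Psi$ are finite. We put $\mathcal C_\Phi=\log_2|\Phi|\ge1$ and $\mathcal C_\Psi=\log_2|\Psi|\ge1$. The symbol $\lesssim$ hides absolute constants. For $F:\{\pm1\}^T\to\mathbb R$, write $F=\sum_S\hat F(S)\chi_S$, where $\chi_S(w)=\prod_{i\in S}w_i$, and let $\|\hat F\|_1=\sum_S|\hat F(S)|$. Expectations on the cube are uniform.

A model $\phi$ is a law of $(x,s,z)$, where $s$ is side information. Its posterior is $\pi_\phi(z\mid x)$, chosen arbitrarily when $x$ has probability zero. A head is a map $\psi:\mathcal Z\to\{\pm1\}$. The data follow $\phi^*\in\Phi$, and $y=\psi^*(z)$ for some $\psi^*\in\Psi$. The learner receives $m$ draws of $(x,s)$ and $n$ draws of $(x,y)$, all independent.

For $h:\mathcal Z\to[-1,1]$, let $f_{\phi,h}(x)=\sum_z\pi_\phi(z\mid x)h(z)$. The regression function is $\eta=f_{\phi^*,\psi^*}$. The excess $0$–$1$ risk satisfies
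$$
\mathrm{Error}(g)=\tfrac12\mathbb E\big[|\eta(x)|-g(x)\eta(x)\big],\qquad 
\mathrm{Error}(\operatorname{sign}f)\le\mathbb E|f-\eta|. \tag{1}
$$

**Informative condition.** Fix $\kappa\ge1$. Our upper bounds use only the following consequence of the $\kappa^{-1}$-informative condition of Ge et al.: for each $\phi\in\Phi$, some $\psi\in\Psi$ satisfies
$$
d_{\rm TV}\big(\mathbb P_{\phi,\psi}(x,y),\mathbb P_{\phi^*,\psi^*}(x,y)\big)\le\kappa\, d_{\rm TV}\big(\mathbb P_\phi(x,s),\mathbb P_{\phi^*}(x,s)\big). \tag{2}
$$
Our hard instances satisfy their condition in its strongest form, with a trivial transformation group:
$$
d_{\rm TV}\big(\mathbb P_{\phi}(x,z),\mathbb P_{\phi'}(x,z)\big)\le\kappa\, d_{\rm TV}\big(\mathbb P_\phi(x,s),\mathbb P_{\phi'}(x,s)\big)\quad\text{for all }\phi,\phi'\in\Phi. \tag{3}
$$
For finite classes, integrating the tail bounds in their Section 3 shows that the MLE $\hat\phi$ and their final classifier $\hat g_{\rm ERM}$ satisfy
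$$
\mathbb E\, d_{\rm TV}\big(\mathbb P_{\hat\phi}(x,s),\mathbb P_{\phi^*}(x,s)\big)\lesssim\sqrt{\frac{\mathcal C_\Phi}m},\qquad
\mathbb E\,\mathrm{Error}(\hat g_{\rm ERM})\lesssim\kappa\sqrt{\frac{\mathcal C_\Phi}m}+\sqrt{\frac{\mathcal C_\Psi}n}. \tag{4}
$$

**Efficient learners.** We use two models of computation.

An *oracle learner* knows the underlying sets and all the marginals $\mathbb P_\phi(x,s)$, and has unlimited computing power. In particular, it can compute the MLE. The classes $\Phi$ and $\Psi$ are indexed lists, and we count only two kinds of calls.

- A *lookup* returns the complete table of the model or head at a given index.
- An *ERM call* takes $c\in\mathbb R^{\mathcal Z}$ and returns the index and table of the first head maximizing $\langle c,\psi\rangle$. This is weighted ERM for $\Psi$ on latent inputs.

A *learner of size $L$* knows $\Phi$ and $\Psi$. It applies an arbitrary map to the unlabeled sample to obtain a randomized circuit of size at most $L$. The circuit maps the labeled sample and a test point to a label. We call $\Phi$ *tractable* if its posteriors are computed by circuits of size $\mathrm{poly}(|\mathcal Z|)$. We ignore exponentially small errors from rounding real numbers.

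**Learning algorithm.** Let $\mathcal H\subseteq[-1,1]^{\mathcal Z}$ be a convex set containing $\Psi$.

> **Algorithm 1 (MLE and least squares).**
> 1. Compute the MLE $\hat\phi$ from the unlabeled sample.
> 2. Find $\hat h\in\mathcal H$ minimizing $\frac1n\sum_i(f_{\hat\phi,h}(x_i)-y_i)^2$ to within $\tau$.
> 3. Output $\hat g=\operatorname{sign}f_{\hat\phi,\hat h}$.

## 3 Main Results

We begin with the guarantee for Algorithm 1, whose proof is routine, and then show that its dependence on $m$ is optimal. Sections 3.1 and 3.2 develop the construction behind the lower bounds.

**Guarantee for least squares.** With independent uniform signs $\sigma_i$, let
$$R_n(\mathcal H)=\max_{z_1,\dots,z_n}\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_i\sigma_ih(z_i).$$

**Theorem 3.1.** *Under (2), Algorithm 1 satisfies*
$$
\mathbb E\,\mathrm{Error}(\hat g)\lesssim\Big(\frac{\kappa^2\mathcal C_\Phi}{m}\Big)^{1/4}+\sqrt{R_n(\mathcal H)}+\sqrt\tau .
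$$
*In particular, an oracle learner reaches expected excess risk $\varepsilon$ with $m=O(\kappa^2\mathcal C_\Phi/\varepsilon^4)$, $n=O(\mathcal C_\Psi/\varepsilon^4)$ and $O(1/\varepsilon^2)$ calls.*

**Lower bound for oracle learners.** Neither more labels nor exponentially many calls can replace the extra unlabeled data.

**Theorem 3.2.** *Let $0<\varepsilon\le2^{-9}$ and $\kappa\ge1$. Let $n,\mathcal C_\Phi,\mathcal C_\Psi$ be positive integers with $C:=\min(\mathcal C_\Phi,\mathcal C_\Psi)\ge\varepsilon^{-3}$. Suppose that an oracle learner makes at most $\exp(\varepsilon^2C)$ calls and that*
$$m\le2^{-28}\kappa^2\mathcal C_\Phi/\varepsilon^4.$$
*Then its expected excess risk exceeds $\varepsilon$ on some instance that has these complexities and satisfies (3).*

By (4), an unrestricted learner needs only $O(\kappa^2\mathcal C_\Phi/\varepsilon^2)$ unlabeled samples on the same instances.

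### 3.1 Masked pairs

**Definition 3.3.** Let $1\le t<k$ and $0<\delta\le1/2$. Functions $F,G:\{\pm1\}^T\to\mathbb R$ form a *$(t,k,\delta)$-masked pair* if $F$ is homogeneous of degree $t$, $G$ has no terms of degree below $k$, and
$$
\|\hat F\|_1\le\tfrac12,\qquad\|\hat G\|_1\le\tfrac12,\qquad\|G-F\|_\infty\le\tfrac12,\qquad\mathbb E|G-F|\le\delta .
$$

In our instances, $G$ is the true regression function, and $F$ is what the true head predicts under a model with error $\delta$. We want the signal $\mathbb E|G|$ to be large. Orthogonality gives $\mathbb EF^2+\mathbb EG^2=\mathbb E(G-F)^2\le\delta/2$, so the signal is at most $\sqrt\delta$. This bound is attained up to a constant.

**Lemma 3.4.** *Let $r\ge3$ be an integer, and put $\delta=4^{-r}$, $k=4^{r-1}$ and $t=4^{r-1}-2^{r-1}$. There is a $(t,k,\delta)$-masked pair in which $G$ is homogeneous of degree $k$, $F$ has at most $4^r-2$ terms, and $\mathbb E|G|\ge\sqrt\delta/8$.*

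### 3.2 Lower bounds without an oracle

A *literal* is a variable in $[N]$ together with a sign. An assignment $v\in\{\pm1\}^N$ gives each literal a value. A *$k$-XOR sample with correlation $\rho$* is a uniform $k$-tuple of literals on distinct variables, together with a $\pm1$ label whose conditional mean is $\rho$ times the product of their values.

We call a list of samples *pseudorandom* if, for uniform $v$, polynomial-size circuits have advantage $o(1)$ as $N\to\infty$ in distinguishing it from a list with independent uniform labels.

**Conjecture 3.5 (noisy XOR).** *For all constants $k\ge3$, $\rho\in(0,1)$ and $\zeta>0$, a list of $N^{k/2-\zeta}$ independent $k$-XOR samples with correlation $\rho$ is pseudorandom.*

Assumptions of this kind go back to Feige (2002) and Alekhnovich (2003). For the threshold $N^{k/2}$, see Feldman, Perkins and Vempala (2015), Kothari et al. (2017), and Bresler and Harbuzova (2026).

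Given a masked pair and an integer $C\ge2N$, we define a family $\Phi_{N,C}=\{\phi_\omega:\omega\in\mathbb F_2^C\}$. Let $v=v(\omega)$ consist of the first $N$ bits of $\omega$, read as signs.

- The input $x$ is a uniform $T$-tuple of literals on distinct variables. Its vector of values $v(x)$ is uniform on $\{\pm1\}^T$.
- The set $\mathcal Z$ consists of all $t$-tuples of literals, and $\psi_v(z)$ is the product of their values. Fix $z_+,z_-\in\mathcal Z$ that differ only in the sign of one literal.
- Define $\pi_0(\cdot\mid x)$ as follows. With probability $2|\hat F(S)|$, output the subtuple $x_S$ with its first literal multiplied by $\operatorname{sign}\hat F(S)$. With the remaining probability, output a uniform element of $\mathcal Z$. The posterior of $\phi_\omega$ is
$$
\pi_{\phi_\omega}(z\mid x)=\tfrac12\pi_0(z\mid x)+\mathbf 1\{z\in\{z_+,z_-\}\}\Big(\tfrac14+\tfrac12\psi_v(z)\,(G-F)(v(x))\Big). \tag{5}
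$$
- The side information $s=(\alpha,\beta)\in\mathbb F_2^C\times\{\pm1\}$ is independent of $(x,z)$, with law
$$
Q_\omega(\alpha,\beta)=2^{-C-1}\big(1+\lambda\beta(-1)^{\langle\omega,\alpha\rangle}\big),\qquad\lambda=2\delta/\kappa. \tag{6}
$$

**Theorem 3.6.** *The family $\Phi_{N,C}$ is tractable and satisfies (3). Assume Conjecture 3.5, fix $d>0$ and $\varepsilon<\frac12\mathbb E|G|$, and suppose that one of the following holds.*

*(a) $G$ is homogeneous of degree $k\ge3$, and $n+1\le N^{k/2-\zeta}$ for a fixed $\zeta>0$.*

*(b) $G$ has only terms of even degree, $k\ge18q$ for a positive integer $q$, and $n+1\le N^{q-1}$.*

*Then, for all large $N$ and all $C\ge2N$, every learner of size $N^d$ with $m\le\kappa^2C/(16\delta^2)$ has expected excess risk greater than $\varepsilon$ for some truth $(\phi_\omega,\psi_{v(\omega)})$.*

## 4 Pretraining for Pair Heads

**Model setup.** Let $\mathcal Z=[K]^2$, and let $\Psi$ consist of the heads $\psi(i,i')=a_ia_{i'}$ with $a\in\{\pm1\}^K$. Thus $\mathcal C_\Psi\le K$. In Algorithm 1, take $\mathcal H$ to be the set of positive semidefinite matrices with unit diagonal. For tractable $\Phi$, the downstream step is then a semidefinite program of polynomial size.

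**Theoretical results.** For this class, the exponent $4$ is optimal among all polynomial-time learners that use a nearly linear number of labels.

**Theorem 4.1.** *(i) Under (2), Algorithm 1 reaches expected excess risk $\varepsilon$ with $m=O(\kappa^2\mathcal C_\Phi/\varepsilon^4)$ and $n=O(K/\varepsilon^4)$.*

*(ii) Assume Conjecture 3.5, and fix $0<\varepsilon\le2^{-9}$, $\kappa\ge1$ and $d>0$. For infinitely many $K$ and every integer $\mathcal C_\Phi\ge K$, there is a tractable $\Phi$ of that complexity, satisfying (3), on which every learner of size $K^d$ with*
$$n\le K^{1+\varepsilon},\qquad m\le2^{-28}\kappa^2\mathcal C_\Phi/\varepsilon^4$$
*has worst-case expected excess risk greater than $\varepsilon$.*

Part (ii) covers every label budget of the form $K\,\mathrm{polylog}(K)\,f(\varepsilon)$, for any function $f$. Taking $\mathcal C_\Phi=K^2$ places the example in the usual regime $m\gg n$.

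## 5 Pretraining for Free Heads

**Model setup.** Let $\mathcal Z=[K]$ and $\Psi=\{\pm1\}^K$. This is the noiseless form of the downstream class that Ge et al. use for mixture models. With $\mathcal H=[-1,1]^K$, Algorithm 1 is a linear probe on the posterior probabilities. By Theorem 3.1, it succeeds with $m=O(\kappa^2\mathcal C_\Phi/\varepsilon^4)$ and $n=O(K/\varepsilon^4)$.

To handle larger label budgets, we need masked pairs with a large ratio $k/t$.

**Lemma 5.1.** *Let $J\ge2$ be an integer, let $t\ge2$ be even, and put $T=256J^2t$ and $\delta=2^{-T-1}$. There is a $(t,Jt,\delta)$-masked pair in which $G$ has only terms of even degree and $\mathbb E|G|\ge(2^t-1)\delta$.*

**Theoretical results.**

**Theorem 5.2.** *Assume Conjecture 3.5. Let $j\ge1$ be an integer and put $\gamma=(576j)^{-2}$. There are arbitrarily small $\varepsilon>0$ for which the following holds for all $\kappa\ge1$ and $d>0$. For infinitely many $K$ and every integer $\mathcal C_\Phi\ge K$, there is a tractable $\Phi$ of that complexity, satisfying (3), on which every learner of size $K^d$ with*
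$$n\le K^j,\qquad m\le\kappa^2\mathcal C_\Phi/\varepsilon^{2+\gamma}$$
*has worst-case expected excess risk greater than $\varepsilon$.*

Thus no learner whose downstream step takes time $\mathrm{poly}(K,1/\varepsilon)$ attains $m=\kappa^2\mathcal C_\Phi/\varepsilon^{2+o(1)}$. Some restriction on $n$ is necessary in Theorems 4.1 and 5.2, because the gap disappears once the exponent of $K$ may grow as $1/\varepsilon^2$.

**Proposition 5.3.** *For tractable $\Phi$ satisfying (2), a learner of size $\mathrm{poly}(n)$ reaches expected excess risk $\varepsilon$ with $m=O(\kappa^2\mathcal C_\Phi/\varepsilon^2)$ and $n=(2|\mathcal Z|)^{O(1/\varepsilon^2)}$.*

## 6 Conclusions

Under the informative condition, a pretraining error $\delta$ costs an unrestricted learner $O(\delta)$, and it can cost an efficient learner $\sqrt\delta$. Unlabeled data therefore stays useful well after it has become statistically sufficient, because it makes the downstream problem tractable.

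We have determined the exponent for oracle learners and, conditionally, for pair heads with nearly linear label budgets. We have not determined it for free heads, where it lies between $2+\gamma$ and $4$. Our lower bounds are worst-case over informative families, so particular families such as Gaussian mixtures may behave better.

## A Proofs for Section 3

Section A.1 proves the upper bound. Section A.2 constructs the extremal masked pair, and Section A.3 bounds what the unlabeled sample reveals. Sections A.4 and A.5 prove the two lower bounds.

### A.1 Proof of Theorem 3.1

Condition on $\hat\phi$. Write $f_h=f_{\hat\phi,h}$ and $\Delta=d_{\rm TV}(\mathbb P_{\hat\phi}(x,s),\mathbb P_{\phi^*}(x,s))$. Let $\tilde\psi$ be the head given by (2), and let $\tilde p$ and $p^*$ be the laws of $(x,y)$ under $(\hat\phi,\tilde\psi)$ and under the truth. Since $\sum_y(y-f_{\tilde\psi}(x))\tilde p(x,y)=0$,
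$$
p^*(x)\big(\eta(x)-f_{\tilde\psi}(x)\big)=\sum_y\big(y-f_{\tilde\psi}(x)\big)\big(p^*(x,y)-\tilde p(x,y)\big).
$$
Summing absolute values gives
$$
\mathbb E|\eta-f_{\tilde\psi}|\le4\kappa\Delta,\qquad\text{and hence}\qquad\mathbb E(\eta-f_{\tilde\psi})^2\le8\kappa\Delta. \tag{7}
$$

Let $\mathcal L$ and $\mathcal L_n$ be the population and empirical squared losses. The squared loss is $4$-Lipschitz on $[-1,1]$. Symmetrization, contraction and Jensen's inequality over $z_i\sim\pi_{\hat\phi}(\cdot\mid x_i)$ give
$$
\mathbb E\sup_{h\in\mathcal H}(\mathcal L-\mathcal L_n)(h)\le8\,\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_i\sigma_if_h(x_i)\le8R_n(\mathcal H).
$$
We have $\mathcal L_n(\hat h)\le \mathcal L_n(\tilde\psi)+\tau$, and $\mathcal L(h)-\mathbb E(f_h-\eta)^2$ does not depend on $h$. Therefore
$$\mathbb E(f_{\hat h}-\eta)^2\le8\kappa\,\mathbb E\Delta+8R_n(\mathcal H)+\tau.$$
The first claim follows from (1) and (4).

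For $\mathcal H=\operatorname{conv}\Psi$, the finite-class bound gives $R_n(\mathcal H)\lesssim\sqrt{\mathcal C_\Psi/n}$. The objective has curvature constant at most $8$, so the Frank–Wolfe method reaches accuracy $\tau$ in $O(1/\tau)$ steps (Jaggi, 2013, Theorem 1). Each step is one ERM call, with $c(z)=\sum_i(y_i-f_h(x_i))\pi_{\hat\phi}(z\mid x_i)$. Take $\tau$ of order $\varepsilon^2$. ∎

### A.2 Proof of Lemma 3.4

We use the standard bent function (Rothaus, 1976) and the two-weight code attached to it (see Calderbank and Kantor, 1986). On $\mathbb F_2^{2r}$, let
$$B(a)=(-1)^{a_1a_2+\dots+a_{2r-1}a_{2r}},\qquad P=\{a:B(a)=-1\}.$$
Summing over one pair of coordinates at a time gives $\sum_aB(a)(-1)^{\langle a,u\rangle}=2^rB(u)$. Hence
$$
\sum_{p\in P}(-1)^{\langle p,u\rangle}=\tfrac12\big(4^r\mathbf 1\{u=0\}-2^rB(u)\big). \tag{8}
$$
In particular, $T:=|P|=(4^r-2^r)/2$.

Let $S_a=\{p\in P:\langle a,p\rangle=1\}$. For $a\ne0$, (8) gives $|S_a|=(4^r-2^r+2^rB(a))/4$. This equals $t$ if $a\in P$, and $k$ otherwise. These sets are nonempty, so $P$ spans $\mathbb F_2^{2r}$ and $a\mapsto S_a$ is injective.

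For $w\in\{\pm1\}^P$, put $u=\sum_{p:w_p=-1}p$. Then $u$ is uniform when $w$ is, and $\chi_{S_a}(w)=(-1)^{\langle a,u\rangle}$. Define
$$
F=-\frac\delta2\sum_{a\in P}\chi_{S_a},\qquad G=\frac\delta2\sum_{a\notin P,\ a\ne0}\chi_{S_a}.
$$
The claims on degrees, on the number of terms, and on $\|\hat F\|_1$ and $\|\hat G\|_1$ are immediate. Orthogonality of characters and (8) give
$$
G-F=\tfrac12\big(\mathbf 1\{u=0\}-\delta\big),\qquad F=\tfrac14\big(\sqrt\delta\,B(u)-\mathbf 1\{u=0\}\big).
$$
Thus $\|G-F\|_\infty\le1/2$, $\mathbb E|G-F|\le\delta$, and $|F|\ge\sqrt\delta/4$ everywhere. Finally, $\mathbb E|G|\ge\sqrt\delta/4-\delta\ge\sqrt\delta/8$, because $r\ge3$. ∎

For later use, note that each $0<\varepsilon\le2^{-9}$ admits an $r\ge3$ with $32\varepsilon<2^{-r}\le64\varepsilon$. For this choice,
$$
\mathbb E|G|>4\varepsilon,\qquad\frac1{16\delta^2}\ge\frac{2^{-28}}{\varepsilon^4},\qquad\frac kt=\frac1{1-2\sqrt\delta}>1+\varepsilon. \tag{9}
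$$

### A.3 Side information

**Lemma A.1.** *Let $Q_\omega$ be as in (6), let $U$ be uniform on the same set, and suppose that $m\le\kappa^2C/(16\delta^2)$.*

*(i) If $\omega\ne\omega'$, then $d_{\rm TV}(Q_\omega,Q_{\omega'})=\delta/\kappa$.*

*(ii) If $|W|\ge2^{C/2}$, then the average of $Q_\omega^{\otimes m}$ over $\omega\in W$ is within $e^{-C/25}$ of $U^{\otimes m}$ in total variation.*

*(iii) If $\omega$ is uniform, then a list of at most $M$ indices computed from $m$ draws of $Q_\omega$ contains $\omega$ with probability at most $(Me^{C/4}2^{-C})^{1/2}$.*

*Proof.* Two distinct characters disagree on half of their domain, so the distance in (i) is $\lambda/2$.

Let $\Lambda_\omega=dQ_\omega^{\otimes m}/dU^{\otimes m}$. Orthogonality gives $\mathbb E_U\Lambda_\omega\Lambda_{\omega'}=(1+\lambda^2\mathbf 1\{\omega=\omega'\})^m$, and $m\lambda^2\le C/4$ by assumption. The $\chi^2$-divergence in (ii) is therefore at most $e^{C/4}2^{-C/2}\le e^{-2C/25}$, which proves (ii).

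If the sample is drawn from $U^{\otimes m}$ independently of $\omega$, the event in (iii) has probability at most $M2^{-C}$. The Cauchy–Schwarz inequality and $\mathbb E_U\Lambda_\omega^2\le e^{C/4}$ give (iii). ∎

### A.4 Proof of Theorem 3.2

We first show that a head with centered, block-independent entries cannot stand out among many random heads. The splitting of $c$ below is the one used for Rademacher sums by Montgomery-Smith (1990).

**Lemma A.2.** *For every $h\ge16$ and $c\in\mathbb R^{\mathcal Z}$, there is a threshold $\theta(c)$ with the following properties.*

*(i) If $\psi$ is uniform on $\{\pm1\}^{\mathcal Z}$, then $\mathbb P(\langle c,\psi\rangle\ge\theta(c))\ge e^{-h}/2$.*

*(ii) If $\psi\in\{\pm1\}^{\mathcal Z}$ has mean zero and splits into independent blocks of size at most $b$, then $\mathbb P(\langle c,\psi\rangle>\theta(c))\le e^{-h/(8b)}$.*

*Proof.* If $c$ has at most $h$ nonzero entries, take $\theta=\|c\|_1$. Otherwise, let $p$ be the vector $c/\nu$ with its entries clipped to $[-1,1]$, where $\nu>0$ is chosen by continuity so that $\|p\|_2^2=h$. Put $c'=c-\nu p$ and $\theta=\|c'\|_1+\nu h/2$.

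For (i), consider independent signs with mean vector $p$. Under this law, $\langle c,\psi\rangle$ has mean $\|c'\|_1+\nu h$ and variance $\sum_zc_z^2(1-p_z^2)\le\nu^2h$. By Chebyshev's inequality, it is at least $\theta$ with probability at least $1-4/h\ge3/4$. The density of this law with respect to the uniform law has second moment $\prod_z(1+p_z^2)\le e^h$. By Cauchy–Schwarz, the same event has uniform probability at least $\frac9{16}e^{-h}$.

For (ii), use $\langle c,\psi\rangle\le\|c'\|_1+\nu\langle p,\psi\rangle$. A block $I$ contributes to $\langle p,\psi\rangle$ a centered term of absolute value at most $\sqrt b\,\|p_I\|_2$. Hoeffding's inequality gives $\mathbb P(\langle p,\psi\rangle>h/2)\le e^{-h/(8b)}$. ∎

*Proof of Theorem 3.2.* Take the masked pair in (9), and let $\mathcal A$ be the support of $\hat F$. Let $M\le\exp(\varepsilon^2C)$ bound the number of calls.

**A random instance.** Let $\mathcal X=[D]$ carry the uniform law, and let $\mathcal Z=\mathcal X\times(\mathcal A\cup\{+,-\})$. Below, $o(1)$ refers to $D\to\infty$ with all other parameters fixed, uniformly over learners. For each $x$, draw independent uniform $w(x)\in\{\pm1\}^T$ and $\xi(x)\in\{\pm1\}$. Set
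$$
\psi^*(x,S)=\operatorname{sign}(\hat F(S))\,\chi_S(w(x)),\qquad\psi^*(x,\pm)=\pm\xi(x).
$$

The *reference posterior* at $x$ gives mass $|\hat F(S)|$ to $(x,S)$ and divides the rest equally between $(x,+)$ and $(x,-)$. Each of these two states receives at least $1/4$. The *true posterior* adds $\pm\frac12\xi(x)(G-F)(w(x))$ to the mass of $(x,\pm)$. It is a probability distribution, and it gives $\eta(x)=G(w(x))$.

Index $\Phi$ by $\omega\in\mathbb F_2^{\mathcal C_\Phi}$, and give $\phi_\omega$ independent side information with law $Q_\omega$. The truth has a uniform index $\omega^*$ and the true posterior. All other models have the reference posterior.

To form $\Psi$, draw a list of $2^{\mathcal C_\Psi}$ independent uniform heads. Then replace the head at a uniform position $i^*$ in the second half of the list by $\psi^*$.

The true and reference laws of $(x,z)$ are at distance $\frac1{2D}\sum_x|G-F|(w(x))$, which is at most $\delta$ with probability $1-o(1)$. By Lemma A.1(i), condition (3) then holds. The heads are also distinct with probability $1-o(1)$. Call the instance *valid* when both events occur.

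**What the labels reveal.** With probability $1-o(1)$, the $n$ labeled inputs are distinct, and we condition on this. Given the labeled sample, the pairs $(w(x),\xi(x))$ remain independent across $x$, and $\xi(x)$ remains uniform. The vector $w(x)$ is uniform if $x$ was not labeled, and has density $1+yG$ if $x$ received the label $y$.

Since $\hat G(S)=0$ for $S\in\mathcal A$, every entry of $\psi^*$ has conditional mean zero. The blocks $\psi^*(x,\cdot)$ are conditionally independent and have size $|\mathcal A|+2\le1/\delta$.

**A simulated run.** Run the learner on the same data and random bits, but answer its calls using the list of heads before the replacement, and using the reference posterior for every model. Given the labeled sample, this run is independent of $(w,\xi)$.

Apply Lemma A.2 with $h=\mathcal C_\Psi/4$, and consider four events in the simulated run.

1. *The learner looks up $\omega^*$.* By Lemma A.1(iii), this has probability at most $(Me^{\mathcal C_\Phi/4}2^{-\mathcal C_\Phi})^{1/2}$.

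2. *Some call returns the head at position $i^*$.* The run is independent of $i^*$, so this has probability at most $M2^{1-\mathcal C_\Psi}$.

3. *Some ERM query $c$ has $\langle c,\psi^*\rangle>\theta(c)$.* By Lemma A.2(ii), this has probability at most $Me^{-\delta\mathcal C_\Psi/32}$.

4. *For some ERM query $c$, every head in the first half scores below $\theta(c)$.* Fix the data, the random bits, and a sequence of fewer than $M$ indices. Supply the heads at those indices as the successive answers to the calls that return heads. The next query, if there is one, depends only on those heads. At least $2^{\mathcal C_\Psi-2}$ heads in the first half are independent of it. Lemma A.2(i) and a union bound over sequences bound the probability by
$$2^{\mathcal C_\Psi M}\exp\big(-2^{\mathcal C_\Psi-3}e^{-\mathcal C_\Psi/4}\big).$$

We have $\delta>1024\varepsilon^2$, $M\le\exp(\varepsilon^2C)\le2^{\mathcal C_\Psi/4}$, and $C\ge\varepsilon^{-3}\ge2^{27}$. Each of the four bounds is therefore at most $e^{-\varepsilon^2C}\le e^{-1/\varepsilon}$.

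Outside these events, the real and simulated runs coincide, by induction on the calls. Lookups have the same answers. For each ERM query, some head preceding $i^*$ scores at least as much as $\psi^*$, so inserting $\psi^*$ does not change the first maximizer.

**Conclusion.** The simulated output is independent of $w(x)$ at every input that was not labeled, and $\mathbb EG=0$. By (1) and (9), its expected excess risk is at least $2\varepsilon-o(1)$. The real run therefore satisfies
$$
\mathbb E\big[\mathrm{Error}\cdot\mathbf 1\{\text{valid}\}\big]\ge2\varepsilon-4e^{-1/\varepsilon}-o(1)>\varepsilon
$$
for large $D$. Hence some valid instance has expected excess risk greater than $\varepsilon$. ∎

### A.5 Proof of Theorem 3.6

A *$G$-sample* is a pair $(x,y)$, with $x$ distributed as in Section 3.2 and $\mathbb E[y\mid x]=G(v(x))$. The following reduction uses the standard operation of multiplying XOR samples.

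**Lemma A.3.** *Under Conjecture 3.5 and either (a) or (b), a list of $n+1$ independent $G$-samples is pseudorandom.*

*Proof.* Suppose that, for each $S$ in the support of $\hat G$, we can obtain fresh $|S|$-XOR samples with correlation $\rho_S\ge1/2$. Select $S$ with probability $|\hat G(S)|/\rho_S$. These probabilities sum to at most one. Place an $|S|$-XOR sample in the positions $S$, fill the other positions with uniform literals on distinct unused variables, and multiply the label by $\operatorname{sign}\hat G(S)$. If no set is selected, output a uniform $x$ and a uniform label.

The input $x$ is uniform and independent of the selection, and $\mathbb E[y\mid x]=\sum_S\hat G(S)\chi_S(v(x))$. So the output is a $G$-sample. If the source labels are independent and uniform, so are the output labels. This proves case (a), with $\rho_S=1/2$.

In case (b), we must produce several arities with a common assignment. Start from $N^{2q-1/2}$ samples of $4q$-XOR on $N+q$ variables, with correlation $\rho=2^{-1/T}$. For $0\le i\le q$, say that a sample has *type $i$* if its first $i$ variables are $N+1,\dots,N+i$ in order, and its other variables lie in $[N]$. This has probability $\Theta(N^{-i})$. With probability $1-o(1)$, there are $\Omega(N^{q-1/2})$ samples of every type.

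Take two samples of type $i$. Delete the first $i$ literals of each and concatenate the rest. Use as the label the product of the two labels and the signs of the deleted literals. The unknown factor $v_{N+1}\cdots v_{N+i}$ occurs twice and cancels. This gives every even arity in $[6q,8q]$.

Every even integer at least $18q$ is a sum of such arities, since consecutive intervals $[6q\ell,8q\ell]$ overlap for $\ell\ge3$. Further concatenation, with multiplication of labels, therefore gives every arity that we need. Discard an attempt if a variable repeats, which has probability $O(1/N)$.

A retained tuple is uniform on distinct variables. It uses at most $T$ source samples, so its correlation is at least $\rho^T=1/2$. With probability $1-o(1)$, the supply suffices for $N^{q-1}$ outputs. No source sample is reused, so independence is preserved and uniform labels are mapped to uniform labels. ∎

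*Proof of Theorem 3.6.* Since $\psi_v(z_-)=-\psi_v(z_+)$ and $|G-F|\le1/2$, formula (5) defines a probability distribution. Given $v$, it is computable in polynomial time. The mean of $\psi_v$ under $\pi_0(\cdot\mid x)$ is $2F(v(x))$, so its mean under (5) is $G(v(x))$. Thus labeled examples are $G$-samples.

Deleting the term containing $G-F$ from (5) gives a posterior that does not depend on $\omega$. The deletion moves the law of $(x,z)$ by $\frac12\mathbb E|G-F|\le\delta/2$. Any two such laws are therefore within $\delta$ of each other, and Lemma A.1(i) gives (3).

Suppose that, for infinitely many $N$, some $C\ge2N$ and some learner as in the statement give expected excess risk at most $\varepsilon$ for all $\omega$. Draw $\omega$ uniformly. By (1), a fresh labeled example satisfies
$$\mathbb E[\hat g(x)y]\ge\mathbb E|G|-2\varepsilon.$$

Given $v$, the index $\omega$ is uniform on a set of size $2^{C-N}\ge2^{C/2}$, and the labeled examples are independent of the unlabeled ones. By Lemma A.1(ii), replacing the unlabeled sample by an independent uniform sample changes this expectation by at most $2e^{-C/25}=o(1)$.

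After this replacement, the circuit produced by pretraining is independent of $v$ and of the labeled examples. By averaging, we may fix one circuit of size at most $N^d$ without decreasing the expectation.

Given $n+1$ examples, feed the first $n$ to this circuit, and accept if it predicts the last label. With uniform labels, the acceptance probability is $1/2$. With $G$-samples, it is at least $\frac12+\frac12(\mathbb E|G|-2\varepsilon)-o(1)$. This contradicts Lemma A.3. ∎

## B Proofs for Section 4

*Proof of Theorem 4.1.* (i) We use the argument of Srebro and Shraibman (2005). By Grothendieck's inequality, every real matrix $c$ satisfies
$$\sup_{h\in\mathcal H}\langle c,h\rangle\le2\max_{a,a'\in\{\pm1\}^K}a^\top c\,a'.$$
There are $4^K$ pairs $(a,a')$, so the finite-class bound gives $R_n(\mathcal H)\lesssim\sqrt{K/n}$. Apply Theorem 3.1.

(ii) Take the masked pair in (9). Its degree $t$ is even. Identify $[K]$ with the set of $(t/2)$-tuples of literals, so that $K=(2N)^{t/2}\ge2N$. The latent space of Section 3.2 is then $[K]^2$, and $\psi_v$ is a pair head.

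Since $t(1+\varepsilon)<k$, there is a $\zeta>0$ such that $K^{1+\varepsilon}+1\le N^{k/2-\zeta}$ for large $N$. Also, $K^d$ is polynomial in $N$. The claim follows from Theorem 3.6(a) and (9). ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 5.1

We average Riesz products against a signed measure, a device due to Méla (1982). Put $k=Jt$ and $A=(eJ)^t$.

Let $p$ be a polynomial of degree below $k$ with $|p|\le1$ on $[-1,1]$. Bernstein's growth inequality gives $|p(\zeta)|\le(|\zeta|+\sqrt{1+|\zeta|^2})^k\le e^{k|\zeta|}$ for complex $\zeta$. By Cauchy's estimate at radius $t/k$, the coefficient of degree $t$ has absolute value at most $A$.

By Hahn–Banach, there is a signed measure $\mu$ on $[-1,1]$, of total variation norm at most $A$, with $\int u^i\,d\mu(u)=\mathbf 1\{i=t\}$ for $0\le i<k$. Since $t$ is even, we may symmetrize $\mu$ so that all its odd moments vanish. Define
$$
R(w)=\int\prod_{i=1}^T(1+uw_i)\,d\mu(u),\qquad E_t=\sum_{|S|=t}\chi_S .
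$$
Then $R-E_t$ has only terms of even degree at least $k$. Each product in the integral is nonnegative with mean one, so $\mathbb E|R|\le A$. Every Fourier coefficient of $R$ is a moment of $\mu$, so $\|\hat R\|_1\le2^TA$.

Set $F=\delta E_t/A$ and $G=\delta(E_t-R)/A$. Then
$$
\|G-F\|_\infty\le\|\hat F\|_1+\|\hat G\|_1=\delta\|\hat R\|_1/A\le\tfrac12,\qquad\mathbb E|G-F|\le\delta.
$$
A function $f$ of degree at most $t$ on the cube satisfies $(\mathbb Ef^2)^{1/2}\le e^t\,\mathbb E|f|$ (O'Donnell, 2014, Theorem 9.22). Since $\binom Tt\ge(T/t)^t=(16J)^{2t}$,
$$
\mathbb E|F|\ge\frac\delta A\,e^{-t}\binom Tt^{1/2}\ge\delta\Big(\frac{16}{e^2}\Big)^t\ge2^t\delta.
$$
The triangle inequality gives $\mathbb E|G|\ge(2^t-1)\delta$. ∎

### C.2 Proof of Theorem 5.2

Apply Lemma 5.1 with $J=36j$ and any even $t\ge8$. Put $q=2jt$, so that $k=18q$, and note that $\gamma=t/T$. Let $\varepsilon=2^{t-2}\delta$, which tends to zero as $t\to\infty$. Then $2\varepsilon<\mathbb E|G|$ and $1/\varepsilon\le2^T$. Hence
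$$
\frac1{16\delta^2}=\frac{2^{2t-8}}{\varepsilon^2}\ge\frac{2^t}{\varepsilon^2}\ge\varepsilon^{-2-\gamma}.
$$
Take $K=|\mathcal Z|=(2N)^t$. For large $N$, we have $K^j+1\le N^{q-1}$. The claim follows from Theorem 3.6(b). ∎

### C.3 Proof of Proposition 5.3

Replace each input $x$, in training and in testing, by a tuple of $L$ independent draws from $\pi_{\hat\phi}(\cdot\mid x)$. Predict the majority training label of the observed tuple, breaking ties arbitrarily. This is ERM over all $2^{|\mathcal Z|^L}$ classifiers on tuples, so its expected risk is within $O(\sqrt{|\mathcal Z|^L/n})$ of the best of them.

One such classifier is the sign of $\frac1L\sum_i\tilde\psi(z_i)$, with $\tilde\psi$ as in Section A.1. By (1) and (7), its excess risk is at most $4\kappa\Delta+L^{-1/2}$. Take $L$ of order $\varepsilon^{-2}$ and apply (4). ∎
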